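# A SHORT PROOF OF DERMAN'S THEOREM ON SEQUENTIAL DECISIONS

Claude

*Autonomous unpublished manuscript*

A system with finitely many states is controlled through finitely many decisions. Derman proved that a stationary, non-randomized procedure minimizes the average expected cost from every initial state, among all procedures, and that the same holds for the total cost of reaching an absorbing state when the costs are non-negative. We derive both statements from one inequality, obtained from the fixed point of a contraction. The proof uses no Abelian or Tauberian theorem, no limit theorem for Markov chains, no expansion in the discount factor, and no assumption on the chain structure. Derman's results on linear programming (under his irreducibility or absorption assumption) and on ratios of costs (with positive costs in the denominator) follow as corollaries.

## 1. Introduction

A system moves among the states $0,\dots,L$. At each time $t=0,1,\dots$ its state $X_t$ is observed and a decision $\Delta_t\in\{1,\dots,K\}$ is made. A *procedure* $R$ assigns to each history $H_t=(X_0,\Delta_0,\dots,X_t)$ the probabilities $D_k(H_t)$ of the decisions $k$. Given stochastic matrices $\{q_{jl}(k)\}$, one for each $k$, the law of motion is

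$$P(X_{t+1}=l\mid H_t)=\sum_{k}D_k(H_t)\,q_{X_tl}(k).$$

As in [2], $C$ denotes the class of all procedures. The subclass $C'$ consists of those for which $D_k(H_t)=D_{jk}$ depends only on the current state $j$. The finite subclass $C''$ consists of the members of $C'$ with every $D_{jk}$ equal to 0 or 1.

Decision $k$ in state $j$ costs $w_{jk}$. For a procedure $R$ and an initial state $i$, the expected cost at time $t$ is

$$W_t=E\sum_k D_k(H_t)\,w_{X_tk}.$$

*Problem 1.* Minimize over $C$, for all $i$ at once,

$$Q_R(i)=\limsup_{T\to\infty}\frac1T\sum_{t<T}W_t .$$

(Including the term $t=T$, as in [2], changes nothing because $W_t$ is bounded.)

*Problem 2.* Let $L$ be absorbing, with $w_{Lk}=0$, and let the other costs be positive. Minimize over $C$, for all $i$ at once,

$$S_R(i)=\sum_{t=0}^\infty W_t\le\infty .$$

The main theorem of Derman [2, Theorem 1] says that each problem has a solution in $C''$. The shortest earlier proofs known to us are of two kinds.

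The first is Derman's own. He takes a member of $C''$ that is optimal for a sequence of discount factors tending to 1. He then passes from discounted to average costs by an Abelian theorem and by the Cesàro limit theorem for Markov chains.

The second descends from Blackwell [1]. The discounted cost of a member of $C''$ is a rational function of the discount factor, and the first two coefficients of its expansion give a *gain* and a *bias*. The bias is then corrected to allow for decisions that do not preserve the gain, and a telescoping sum finishes the proof. Neyman [10, Lemmas 3 and 4] gives a recent concise version, starting from Blackwell's theorem. A version for games is in [11, Section 2].

Other routes use policy iteration [5], linear programming duality [4], or induction on the number of decisions [3].

Our proof begins as Derman's does and ends with a telescoping sum, but it omits the machinery of both arguments. The point is that no bias is needed. The discounted value at one *fixed* discount factor can be telescoped instead, and the resulting error is bounded by the distance from its normalized form to a subsequential limit. The existence of the average cost of the optimal procedure comes out of the same computation. So does the known strengthening in which competing procedures are judged by their lower limit, which the Abelian inequality does not supply. The only facts we assume are the contraction principle, the compactness of a cube, and monotone convergence for series.

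The individual devices are familiar. The contraction is Shapley's [12]. The choice of one procedure along a sequence of discount factors, and the limit passage for Problem 2, are Derman's. Inequality (5) below also occurs in the proofs of the second kind. Mertens and Neyman [9] sum discounted optimality inequalities along a play, with a discount factor that varies with the history. Zurek and Chen [14, Section 2] bound the loss of a procedure using an approximate bias, with the optimal gain taken as known. For $K=1$ our argument is essentially the classical proof of the mean ergodic theorem [13, Chapter VIII]. What we contribute is their combination into the proof of Section 2, which we have not seen elsewhere.

Sections 3 and 4 recover the other two theorems of [2]. They are not used in the main proof, and we claim no novelty for them.

## 2. Reduction to the Class C″

**Theorem 1.** *Let the costs $w_{jk}$ be any real numbers. There are a procedure $R^*\in C''$, with expected costs $W_t^*$, and a vector $g$ such that, for every initial state $i$ and every $R\in C$,*

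$$\lim_{T\to\infty}\frac1T\sum_{t<T}W^*_t\;=\;g(i)\;\le\;\liminf_{T\to\infty}\frac1T\sum_{t<T}W_t. \tag{1}$$

*If all $w_{jk}\ge0$, then also*

$$S_{R^*}(i)\le S_R(i), \tag{2}$$

*infinite values being allowed. In particular, Problems 1 and 2 have solutions in $C''$.*

*Proof:* Let $M=\max|w_{jk}|$. For $0<\alpha<1$, the map

$$(\Phi_\alpha u)(j)=\min_k\Big\{(1-\alpha)w_{jk}+\alpha\sum_l q_{jl}(k)\,u(l)\Big\}$$

sends the cube $[-M,M]^{L+1}$ into itself and contracts the maximum norm by the factor $\alpha$. Take its fixed point, and a minimizing $k$ at that point for each $j$. There are finitely many such selections and the cube is compact. Hence there is a sequence $\alpha_n\uparrow1$ along which the selection is always the same function $f$ and the fixed points $u_n$ converge to a vector $g$. Thus

$$u_n(j)\le(1-\alpha_n)w_{jk}+\alpha_n\sum_l q_{jl}(k)\,u_n(l),\qquad\text{with equality if }k=f(j). \tag{3}$$

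Let $R^*$ be the procedure that makes decision $f(j)$ in state $j$.

Fix $i$ and $R$. Put $j=X_t$ in (3), average over $k$ with the weights $D_k(H_t)$, and take expectations. This gives

$$Eu_n(X_t)\le(1-\alpha_n)W_t+\alpha_nEu_n(X_{t+1}),\qquad\text{with equality if }R=R^*. \tag{4}$$

Letting $n\to\infty$ in (4) shows that $Eg(X_t)$ is non-decreasing in $t$, and constant if $R=R^*$. Hence, for all $t$,

$$Eg(X_t)\ge g(i),\qquad\text{with equality if }R=R^*. \tag{5}$$

Now hold $n$ fixed and write (4) as

$$W_t\ge Eu_n(X_{t+1})+\frac{Eu_n(X_t)-Eu_n(X_{t+1})}{1-\alpha_n}.$$

The first term on the right is within $\varepsilon_n=\max_j|u_n(j)-g(j)|$ of $Eg(X_{t+1})$, and the second telescopes. By (5), therefore,

$$\frac1T\sum_{t<T}W_t\ge g(i)-\varepsilon_n-\frac{2M}{(1-\alpha_n)T}. \tag{6}$$

For $R^*$, both (4) and (5) are equalities, so in addition to (6) we have

$$\frac1T\sum_{t<T}W^*_t\le g(i)+\varepsilon_n+\frac{2M}{(1-\alpha_n)T}. \tag{7}$$

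Letting first $T\to\infty$ and then $n\to\infty$ proves (1).

Finally, multiply (4) by $\alpha_n^t$ and sum over $t\ge0$. The terms in $u_n$ telescope again, leaving

$$\sum_t\alpha_n^tW_t^*=\frac{u_n(i)}{1-\alpha_n}\le\sum_t\alpha_n^tW_t .$$

If the costs are non-negative, (2) follows by monotone convergence as $n\to\infty$. ∎

*Remark 1.* The two uses of (4) in the proof of (1) have different needs. Inequality (5) comes from iterating $t$ times, so it must be exact, and it is taken from the limit $g$. The telescoping sum tolerates an error $\varepsilon_n$ in each term, so it can be taken from $u_n$. The vectors $u_n/(1-\alpha_n)$ may be unbounded in $n$, but this does no harm because $n$ is fixed while $T\to\infty$. The longer argument of [1, 10] yields more, namely optimality for all discount factors near 1 and an error of order $1/T$. Derman's theorem asserts neither.

*Remark 2.* Suppose that in some states the decision belongs to an opponent who maximizes the cost. Replace min by max in $\Phi_\alpha$ at those states. If the opponent follows $f$, the inequality in (3) holds for every decision that can occur, and (6) follows. If the minimizer follows $f$, the reverse inequality holds, and the bound (7) follows against any opponent. The same proof thus gives stationary, non-randomized optimal strategies for the average expected cost in finite games of perfect information, a theorem of Liggett and Lippman [7].

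## 3. Linear Programs for Problems 1 and 2

We use the two assumptions of [2].

*Assumption A.* Under every procedure in $C'$, all states communicate.

*Assumption B.* In Problem 2, under every procedure in $C'$, the state $L$ is reached from every state with probability 1.

For $D=\{D_{jk}\}\in C'$, let $P_D$ be its transition matrix and let $w_D(j)=\sum_kD_{jk}w_{jk}$. Apply Theorem 1 to the system whose only decision has transition matrix $P_D$ and costs $w_D$. It shows that

$$Q_D=\lim_{T\to\infty}\frac1T\sum_{t<T}P_D^t\,w_D$$

exists, and clearly $P_DQ_D=Q_D$. The chain therefore cannot leave the set of states where $Q_D$ is largest, so under Assumption A the vector $Q_D$ is constant. Multiplying on the left by a stationary distribution $\pi$ of $P_D$ identifies the constant as $\pi w_D$.

Consider the problem of minimizing $\sum_{j,k}w_{jk}x_{jk}$ over $x\ge0$, subject either to

$$\sum_kx_{lk}-\sum_{j,k}x_{jk}\,q_{jl}(k)=0\quad(0\le l\le L),\qquad\sum_{j,k}x_{jk}=1, \tag{8}$$

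or, with variables $x_{jk}$ for $j<L$ only, to

$$\sum_kx_{lk}-\sum_{j<L}\sum_kx_{jk}\,q_{jl}(k)=1\quad(0\le l<L). \tag{9}$$

Program (8) is Manne's [8]. Program (9) is the now standard one for transient models [6], and it makes the fractional programming lemma of [2] unnecessary here.

**Theorem 2.** *Under Assumption A, program (8) has an optimal solution, and every optimal solution $x$ gives a solution $D_{jk}=x_{jk}/\sum_{k'}x_{jk'}$ of Problem 1. Under Assumption B, the same holds for program (9) and Problem 2, the decision at $L$ being arbitrary.*

*Proof:* Any $x\ge0$ can be written as $x_{jk}=\pi_jD_{jk}$ with $\pi\ge0$ and $D\in C'$. The objective is then $\pi w_D$.

The constraints (8) say that $\pi$ is a stationary distribution of $P_D$. Every $D$ has one, and under Assumption A its entries are positive. The objective equals $Q_D(i)$ for every $i$.

For (9), let $\tilde P$ be $P_D$ with row and column $L$ removed. Assumption B gives $\tilde P^t\to0$, so $(I-\tilde P)^{-1}=\sum_t\tilde P^t$. The constraints say that $\pi=(1,\dots,1)\sum_t\tilde P^t$. Every $D$ therefore occurs, each $\pi_j\ge1$, and the objective equals the finite sum $\sum_{i<L}S_D(i)$.

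In both cases Theorem 1 shows that $R^*$ minimizes the objective. It also shows that any $D$ with the same objective value has the same cost as $R^*$ from every initial state, and is thus optimal in $C$. ∎

## 4. Ratios of Expected Costs

Let $w'_{jk}$ and $w''_{jk}$ be two sets of costs, with all $w''_{jk}>0$. Let $W'_t$ and $W''_t$ be the corresponding expected costs, and put

$$\psi_R(i)=\limsup_{T\to\infty}\frac{\sum_{t<T}W'_t}{\sum_{t<T}W''_t}.$$

**Theorem 3.** *For each $i$, some member of $C''$ minimizes $\psi_R(i)$ over $C$. Under Assumption A, one member does so for all $i$.*

*Proof:* For $D\in C''$, both average costs exist by Section 3, so $\psi_D(i)=Q'_D(i)/Q''_D(i)$. Let $m$ be the least of these finitely many ratios. Following [2], consider the costs $w=w'-mw''$. For these costs $Q_D(i)\ge0$ for every $D\in C''$, and in particular for $R^*$. By (1), every $R\in C$ satisfies

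$$\liminf_{T\to\infty}\frac1T\sum_{t<T}(W'_t-mW''_t)\ge0 .$$

Since $\frac1T\sum_{t<T}W''_t\ge\min w''_{jk}>0$, it follows that $\psi_R(i)\ge m$. Under Assumption A, the ratios $\psi_D(i)$ do not depend on $i$. ∎
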